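# Unrestricted 3-Sums and the Triangle-Free Subgraph Polytope: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graphs can be glued along triangles, repeatedly and with no side condition, while the facets of the triangle-free subgraph polytope keep bounded coefficients. Let $\Gamma(G)$ be the graph on the edges of $G$ in which two edges are adjacent when they lie in a common triangle. If $\Gamma(G)$ has no $K_4$ minor, we list all the facets of the polytope. Apart from nonnegativity they have 0–1 coefficients, and they form a TDI system. This covers arbitrary 3-sums of wheels other than $K_4$. Conversely, if a class closed under 3-sums contains one graph $G$ for which $\Gamma(G)$ has a $K_4$ minor, then every integer $q\ge2$ is the ratio of two coefficients of a facet for some graph of the class. The TDI description extends to all loopless independence systems of treewidth at most two. It generalizes the theorem of Boulala and Uhry on stable sets in series-parallel graphs.

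**Keywords:** 3-sum, triangle-free subgraph, independence system, series-parallel graph, facet, TDI

## 1. Introduction

A graph $G$ is a *$k$-sum* of $G_1$ and $G_2$ if $G=G_1\cup G_2$ and $G_1\cap G_2$ is a complete graph on $k$ nodes. A class of graphs is *closed under 3-sums* if it contains every 3-sum of isomorphic copies of its members. In this paper we determine the classes of this kind on which the triangle-free subgraph polytope has bounded facet coefficients, and we describe the polytope completely on those classes.

For $G=(V,E)$, the *triangle-free subgraph polytope* $P_\Delta(G)$ is the convex hull of the incidence vectors of the edge sets that contain no triangle. Its points satisfy

$$0\le x_e\le 1\qquad\text{for all } e\in E, \tag{1}$$

$$x(\Delta)\le 2\qquad\text{for all triangles }\Delta\subseteq E. \tag{2}$$

Conforti et al. (1986) found further facets, among them the odd wheel inequalities. Euler and Mahjoub (1991) showed that 1-sums and 2-sums create no new facets, and described $P_\Delta(G)$ for the graphs noncontractible to $K_5\setminus e$. Mahjoub (1995) gave a min–max relation for these graphs. Chen et al. (2016) studied when the triangle inequalities, in covering form, are totally dual integral (TDI).

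The closest work is that of Bendali et al. (2002), who treated 3-sums under a condition on the triangles near the common triangle. For two wheels, the condition requires that the rim edge of each be identified with a spoke of the other. The new facets are then *mixed constraints*: one adds a constraint from each piece and subtracts inequality (2) for the common triangle. This gives a TDI system for a class $\Omega$ built from $K_1,K_2,K_3$, the prism and the wheels $W_n$, $n\ge4$. They observed that their method fails for the other gluing of two wheels, and they asked for an extension to independence systems.

This suggests a question about the pieces themselves. *If the side condition is dropped altogether, which graphs can still serve as pieces?*

The answer depends on the *anti-Gallai graph* $\Gamma(G)$ (Le, 1996). Its nodes are the edges of $G$, and two of them are adjacent if they lie in a common triangle. We call a graph *series-parallel* if it has no $K_4$ minor.

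- If $\Gamma(G)$ is series-parallel, then $P_\Delta(G)$ is described by (1), (2) and the *ring tree inequalities*. These are iterated mixed constraints of odd cycles of triangles. We determine which of them define facets, and show that the resulting minimal system is TDI (Theorem 4.2). The hypothesis holds for all graphs obtained from the pieces of $\Omega$ by unrestricted 1-, 2- and 3-sums.
- If a class closed under 3-sums has a member $H$ with $\Gamma(H)$ not series-parallel, then its facets have unbounded coefficients (Theorem 5.5). So there is no intermediate case between 0–1 coefficients and unbounded ones.

The first result is proved for independence systems, where it extends the theorem of Boulala and Uhry (1979) from circuits of size two to circuits of size two and three (Corollary 4.4). Compact extended formulations are known at every fixed treewidth (see Kolman and Koutecký, 2015). Our descriptions use only the original variables.

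Several ingredients of the proof are classical. We pass through quadratic inequalities, including the cycle inequalities of Barahona and Mahjoub (1986) and Padberg (1989). We split an inequality along a small cutset, as in Barahona (1983) and Margot (1994). We then cancel monomials with coefficient $\pm1$, an idea related to the result of Cook (1983) on Fourier–Motzkin elimination in TDI systems.

Section 2 introduces the inequalities, and Section 3 shows how valid inequalities are composed from them. Section 4 treats facets and total dual integrality. Section 5 proves the converse, and Section 6 contains examples and remarks.

We end this section with some notation. We write $x(A)=\sum_{e\in A}x_e$ and $\bar x_e=1-x_e$. A *triple system* $(N,\mathcal C)$ is a finite set $N$, with $|N|\ge 3$, and a family $\mathcal C$ of 3-element subsets, called *triples*. A set is *independent* if it contains no triple. We denote by $S$ the set of incidence vectors of independent sets, and by $P(\mathcal C)$ its convex hull, which is full dimensional. The graph $\Gamma(\mathcal C)$ joins two elements of $N$ if they lie in a common triple. For the triangles of a graph $G$, these objects are $P_\Delta(G)$ and $\Gamma(G)$. Inequalities (1) and (2) are read in the same way for any triple system.

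## 2. Structural properties

We start with two facts on series-parallel graphs.

**Lemma 2.1.**

(i) *The graphs $G$ with $\Gamma(G)$ series-parallel are closed under 1-, 2- and 3-sums. They include $K_1,K_2,K_3$, the prism and the wheels $W_n$, $n\ge4$.*

(ii) *Let $J$ be a 2-connected subgraph of a series-parallel graph, and let $D$ be a connected set of nodes disjoint from $J$. Then $D$ has at most two neighbours in $J$.*

**Proof:** (i) Each triangle of a $k$-sum lies in one of the pieces. So $\Gamma(G)$ is obtained by gluing $\Gamma(G_1)$ and $\Gamma(G_2)$ along a clique, which creates no $K_4$ minor. For $n\ge4$, $\Gamma(W_n)$ is a cycle with a triangle attached to each edge. The other cases are clear.

(ii) Suppose that $a,b,c$ are three neighbours of $D$ in $J$, and take a cycle $Q$ of $J$ through $a$ and $b$. If $c\in Q$, then $Q$ and $D$ give a $K_4$ minor. Otherwise take two paths of $J$ from $c$ to $Q$ that share only $c$, with ends $p\neq q$ on $Q$. Cut $Q$ into two disjoint arcs, each containing one of $a,b$ and one of $p,q$. The two arcs, the union of the paths without $p,q$, and $D$ give a $K_4$ minor. ∎

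A *ring* of length $n\ge3$ is a family of triples $\{v_i,v_{i+1},r_i\}\in\mathcal C$, $i\in\mathbb Z_n$, where the $2n$ elements $v_i,r_i$ are distinct. We call $v_1\dots v_n$ its *cycle*, the pairs $v_iv_{i+1}$ its *sides*, and $r_i$ the *tip* of $v_iv_{i+1}$. For instance, the triangles of $W_n$ through the hub form a ring. For a family $B$ of triples, $V(B)$ denotes their union.

**Definition 2.1.** A *ring tree* is obtained from an odd ring by repeating the following step. Let $B$ be the current family. Let $R$ be an odd ring such that $V(B)\cap V(R)$ is a triple $\Delta=\{e_1,e_2,e_3\}$ belonging to both, where $e_2$ lies in no other triple of $B$ and $e_1$ lies in no other triple of $R$. Replace $B$ by $B\cup R$. We call $\Delta$ a *junction*, with *centre* $e_3$.

The *ring tree inequality* of $B$ is

$$x(V(B))\le |V(B)|-\frac{|B|+1}{2}. \tag{3}$$

Let $f_B$ be its slack, that is, the right-hand side minus the left-hand side. In the step above,

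$$f_{B\cup R}=f_B+f_R-(2-x(\Delta)), \tag{4}$$

which is the mixing operation of Bendali et al. (2002).

From now on, *polynomials* are multilinear, have integer coefficients, and have degree at most two. *Linear* means of degree at most one. A polynomial is *valid* if it is nonnegative on $S$. The *basic slacks* are $x_e$, $\bar x_e$ and $2-x(\Delta)$ for $\Delta\in\mathcal C$. The *atoms* are the polynomials of the following four types.

- **Type M:** $\ell_u\ell_v$, where $u\neq v$ and $\ell_e\in\{x_e,\bar x_e\}$.
- **Type L:** $1-x_w-x_ux_v$, where $\{u,v,w\}\in\mathcal C$.
- **Type Y:** $x_w(1-x_u-x_v)$, where $\{u,v,w\}\in\mathcal C$.
- **Type Z:** for a cyclic sequence $C$ of at least three distinct elements and a set $F$ of its sides with $|F|$ odd,

$$\frac12\Big(\sum_{uv\in F}[x_u=x_v]+\sum_{uv\in C\setminus F}[x_u\ne x_v]-1\Big).$$

Here $[x_u\ne x_v]=x_u+x_v-2x_ux_v$ and $[x_u=x_v]=1-[x_u\ne x_v]$. An atom of type Z has integer coefficients. It is nonnegative at every 0–1 vector, because an even number of sides have unequal ends. Hence all atoms are valid. When $C$ is odd and $F$ consists of all its sides, we write $Z_C$ for this atom.

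**Definition 2.2.** A *tree sum* is a sum of atoms placed at the nodes of a tree, where each tree edge $st$ has a *label* $uv$ such that:

(T1) $x_u$ and $x_v$ are the only variables that occur on both sides of $st$;

(T2) $x_ux_v$ has coefficient $1$ in one of the atoms at $s$ and $t$, has coefficient $-1$ in the other, and occurs in no further atom.

By (T1), a quadratic monomial that occurs in two atoms is a label, and so it cancels. Thus each quadratic monomial of a tree sum has coefficient $\pm1$ and comes from exactly one atom.

In a linear tree sum, every quadratic monomial of every atom is a label. If $uv$ labels an edge at a node $s$, the sum of the atoms beyond that edge is the *branch* of $s$ at $uv$. It is valid, and $x_ux_v$ is its only quadratic monomial.

**Lemma 2.2.** *For a ring tree $B$, the slack $f_B$ is the tree sum of the following atoms:*

- *$Z_C$, for the cycle $C$ of each ring;*
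- *$x_w(1-x_u-x_v)$, for each junction $\{u,v,w\}$ with centre $w$;*
- *$1-x_w-x_ux_v$, for each other triple $\{u,v,w\}$ of $B$ with tip $w$.*

*In particular, (3) is valid.*

**Proof:** For one ring, $Z_C=\frac{n-1}2-\sum_i x_{v_i}+\sum_i x_{v_i}x_{v_{i+1}}$. Adding the $n$ atoms of type L gives $f_B$. For the inductive step, use (4) and

$$(1-x_{e_2}-x_{e_1}x_{e_3})+(1-x_{e_1}-x_{e_2}x_{e_3})-(2-x(\Delta))=x_{e_3}(1-x_{e_1}-x_{e_2}).$$

The tree joins each $Z_C$ to the atoms of the triples of its ring. Conditions (T1) and (T2) persist at each step, by Definition 2.1. ∎

A nonzero valid linear polynomial is *irreducible* if it is not the sum of two nonzero valid linear polynomials.

**Remark 2.1.** The set $S$ contains all 0–1 vectors with at most two ones, so a polynomial is determined by its values on $S$. Hence a sum of valid polynomials is nonzero as soon as one summand is nonzero. By induction on $\sum_{x\in S}f(x)$, every valid linear polynomial $f$ is a sum of irreducible ones.

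## 3. Composition of valid inequalities

In this section we find the irreducible polynomials when $\Gamma(\mathcal C)$ is series-parallel. A sum of polynomials is *conformal* if no quadratic monomial has a positive coefficient in one summand and a negative coefficient in another.

### 3.1. Cutsets and three-element systems

**Lemma 3.1.** *Let $N=N_1\cup N_2$ with $|N_1\cap N_2|\le2$, and let $f$ be valid. Suppose that each triple, and each monomial of $f$, lies within $N_1$ or within $N_2$. Then $f=f_1+f_2$, where $f_i$ is valid and uses only variables of $N_i$. Every quadratic monomial of $f_i$ is a monomial of $f$ or lies within $N_1\cap N_2$.*

**Proof:** Distribute the monomials to write $f=g_1+g_2$, with $g_i$ on $N_i$. For each 0–1 assignment of $N_1\cap N_2$, let $\mu$ be the minimum of $g_1$ over the independent subsets of $N_1$ that agree with it. This integer function of at most two variables is a polynomial.

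Clearly $f_1=g_1-\mu$ is valid. An independent subset of $N_2$ can be completed by a subset of $N_1$ attaining $\mu$, and the union is independent. Hence $f_2=g_2+\mu$ is valid too. ∎

**Lemma 3.2.** *If $N=\{1,2,3\}$, every valid polynomial is a conformal sum of basic slacks and atoms.*

**Proof:** For $\{i,j,k\}=N$, the atoms of type Z are

$$Z_0=1-x(N)+x_1x_2+x_1x_3+x_2x_3,\qquad Z_i=x_i-x_ix_j-x_ix_k+x_jx_k.$$

These are the indicator functions of the four antipodal pairs of points of the cube. If $N$ is a triple, put $L_i=1-x_i-x_jx_k$ and $Y_i=x_i(1-x_j-x_k)$.

We first write a valid polynomial $f$ as a sum of atoms. If $N$ is a triple, the indicator functions of the seven points of $S$ are $Z_0$, the $Y_i$ and the products $x_ix_j$, so this is immediate.

If $N$ is not a triple, then $f\ge0$ on the cube. As $f$ has no cubic monomial, its values at the even points and at the odd points have the same sum. So $f$ is a sum of indicator functions of pairs of points of opposite parity. Such a pair is adjacent or antipodal, and gives an atom of type M or Z.

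Now choose a representation of $f$ by basic slacks and atoms in which the total number of quadratic monomials is minimum. Suppose that two atoms contain a monomial with opposite signs. If both have type M or Z, then up to renaming and complementing variables they form the left-hand side of one of

$$x_1x_2+x_1\bar x_2=x_1,\qquad Z_0+x_1\bar x_2=x_1x_3+\bar x_2\bar x_3,\qquad Z_0+Z_1=x_2x_3+\bar x_2\bar x_3. \tag{5}$$

The quadratic coefficients of types L and Y are negative. So in the remaining cases, up to renaming, the two atoms form the left-hand side of one of

$$L_3+x_1x_2=\bar x_3,\qquad L_3+\bar x_1\bar x_2=2-x(N), \tag{6}$$

$$Y_1+x_1x_2=x_1\bar x_3,\qquad Y_1+\bar x_1\bar x_2=L_2, \tag{7}$$

$$L_3+Z_0=\bar x_1\bar x_3+\bar x_2\bar x_3,\qquad L_3+Z_3=\bar x_3+Y_3, \tag{8}$$

$$Y_1+Z_0=\bar x_2\bar x_3,\qquad Y_1+Z_2=x_1\bar x_2+Y_2. \tag{9}$$

Each right-hand side has fewer quadratic monomials than the two atoms together, a contradiction. ∎

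### 3.2. Series-parallel triple systems

**Lemma 3.3.** *If $\Gamma(\mathcal C)$ is series-parallel, every valid linear polynomial is a sum of basic slacks and linear tree sums.*

**Proof:** A *2-tree* is built from a triangle by repeatedly adding a node adjacent to the two ends of an edge. Every series-parallel graph on at least three nodes is a spanning subgraph of a 2-tree (Wald and Colbourn, 1983). Let $K$ be a 2-tree on $N$ containing $\Gamma(\mathcal C)$. We prove the following by induction on $|N|$.

*Claim.* Every valid $f$ whose quadratic monomials correspond to edges of $K$ is a conformal sum of basic slacks and tree sums.

For $|N|=3$ this is Lemma 3.2. Otherwise let $z$ be the last node of $K$, with neighbours $u,v$. Apply Lemma 3.1 to $N_1=N\setminus\{z\}$ and $N_2=\{z,u,v\}$. By induction, $f_1$ and $f_2$ have conformal representations on $N_1$ and $N_2$. The only quadratic monomial that they can share is $x_ux_v$.

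Suppose that $x_ux_v$ has opposite signs in a summand $g$ of $f_1$ and a summand $g'$ of $f_2$. In each of $g,g'$ it has coefficient $\pm1$ and comes from one atom. Join these two atoms by a tree edge with label $uv$. Since $g$ and $g'$ share only $x_u$ and $x_v$, the new edge satisfies (T1) and (T2), and the old edges still do. Thus $g+g'$ is a tree sum without the monomial $x_ux_v$.

Repeat this until $x_ux_v$ occurs with at most one sign. The resulting sum is conformal, which proves the claim.

If $f$ is linear, all the summands of a conformal representation are linear, and the lemma follows. ∎

**Theorem 3.4.** *If $\Gamma(\mathcal C)$ is series-parallel, every irreducible polynomial is a basic slack or the slack $f_B$ of a ring tree.*

**Proof:** Let $f$ be irreducible and not a basic slack. By Lemma 3.3, $f$ is a tree sum. Choose one with the fewest nodes. There are at least two nodes, since $f$ is linear. We examine the types of two adjacent atoms.

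*Case 1: M and M, or M and L.* Each atom has only one quadratic monomial, so there are no other nodes. By (5) or (6), $f$ is a basic slack, a contradiction.

*Case 2: M and Y, or Z and Z.* The sum of the two atoms is again an atom. For M and Y this is (7). For Z and Z, the two cycles meet only in the side $uv$, by (T1). Since $[x_u=x_v]+[x_u\neq x_v]=1$, the sum is an atom of type Z on the cycle obtained by deleting that side.

In both cases the new atom has no new variables and keeps the other quadratic monomials. Contracting the tree edge gives a tree sum with fewer nodes, a contradiction.

*Case 3: M and Z.* The sum $g$ of the two atoms is nonnegative on the whole cube. Its quadratic monomials form a path with at least two sides, which contains all its variables. Apply Lemma 3.1, with no triples, at an inner element of this path. We get $g=g'+g''$, where $g'$ and $g''$ are nonnegative and each carries the quadratic monomials of one subpath.

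Add to each of $g',g''$ the branches of the Z node at the sides of its subpath. This writes $f$ as a sum of two valid linear polynomials. Both are nonzero by Remark 2.1, a contradiction.

By (T2), two atoms of types L or Y cannot be adjacent. Hence every tree edge joins an atom of type Z to one of type L or Y. All quadratic coefficients of the Z atoms are then positive, so each of them is $Z_C$ for an odd cycle $C$. Each L atom has one neighbour, and each Y atom has two.

Every side of such a cycle $C$ lies in the triple of a neighbour of $Z_C$. By (T1), the third elements of these triples are distinct and lie outside $C$. So these triples form an odd ring with cycle $C$.

Order the Z nodes so that each one after the first shares a Y neighbour with an earlier one. Let this neighbour be $x_{e_3}(1-x_{e_1}-x_{e_2})$, where $e_1e_3$ labels the edge to the earlier node. Apply (T1) to that edge. It shows that the new ring meets the earlier rings exactly in $\{e_1,e_2,e_3\}$, and that $e_2$ lies in no other earlier triple. Moreover, $e_1$ is a tip of the new ring. Thus the rings form a ring tree $B$, and $f=f_B$ by Lemma 2.2. ∎

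## 4. Facets and total dual integrality

A system $Ax\le b$ is *TDI* if the dual of $\max\{wx:Ax\le b\}$ has an integer optimal solution for every integer $w$ with a finite maximum. We first decide which ring trees are needed.

Three elements of an odd cycle divide it into three arcs, of which either none or two have even length. A ring tree $B$ is *proper* if, whenever a triple of $\mathcal C$ lies on the cycle of a ring of $B$, its three arcs are odd.

**Lemma 4.1.** *Let $\Gamma(\mathcal C)$ be series-parallel and let $B$ be a ring tree. If $B$ is proper, then (3) defines a facet of $P(\mathcal C)$. Otherwise (3) does not define a facet, and $f_B$ is not irreducible.*

**Proof:** Suppose first that a triple $\{a,b,c\}$ lies on a cycle $C$ of $B$, with even arcs from $a$ to $b$ and from $a$ to $c$. Close these arcs by the sides $ab$ and $ac$ to obtain odd cycles $C'$ and $C''$. Let $\varepsilon(x)$ count the sides of the odd arc whose ends have equal values. Then

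$$Z_C=Z_{C'}+Z_{C''}+x_a(1-x_b-x_c)+\tfrac12(\varepsilon(x)+x_b+x_c-1).$$

The last term is nonnegative, because $x_b=x_c=0$ forces $\varepsilon(x)\ge1$.

Let $g$ be the sum of the first three terms on the right and of the branches of $Z_C$ at the sides of the even arcs. Both $g$ and $f_B-g$ are valid and linear, and $g\ne0$. A tip of the odd arc occurs in $f_B$ but, by (T1), not in $g$. So $g$ is not a multiple of $f_B$, and both negative assertions follow.

Now let $B$ be proper. We use the critical edge argument of Chvátal (1975). The pairs contained in triples of $B$ form a 2-connected graph $\Gamma_B$ on $V(B)$.

*Claim 1.* A triple of $\mathcal C$ contained in $V(B)$ belongs to $B$ or lies on the cycle of one ring.

For a single ring, deleting a tip leaves a 2-connected graph. By Lemma 2.1(ii), the tip has no neighbour in the ring other than the ends of its side, and the claim follows.

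In a step of Definition 2.1, the set $V(R)\setminus\Delta$ is connected and adjacent to $e_2$ and $e_3$. By Lemma 2.1(ii), it has no other neighbour in the earlier ring tree. So a triple in the union lies within $V(R)$ or within the earlier ring tree, and induction applies.

*Claim 2.* For each $\Delta\in B$ there is a set $K_\Delta\subseteq V(B)\setminus\Delta$ of size $(|B|-1)/2$ that meets every other triple of $B$.

In a ring with $\Delta=\{v_n,v_1,r_n\}$, take $\{v_2,v_4,\dots,v_{n-1}\}$. For a union of two pieces with junction $\Delta_0$, combine the set for $\Delta$ in a piece containing $\Delta$ with the set for $\Delta_0$ in the other piece.

For $e\in\Delta\in B$, put $T_{\Delta,e}=V(B)\setminus(K_\Delta\cup\{e\})$. This set contains no triple of $B$ and satisfies (3) with equality. So all the atoms in Lemma 2.2 vanish on it, and each cycle has exactly one side whose ends have equal values. A triple inside $T_{\Delta,e}$ with three odd arcs would give three such sides. By Claim 1 and properness, $T_{\Delta,e}$ is independent.

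Let $ax=b$ hold on the face defined by (3). Comparing the sets $T_{\Delta,e}$ for $e\in\Delta$ shows that $a$ is constant on $\Delta$. Hence it is constant on $V(B)$.

An element $z\notin V(B)$ has at most two neighbours in $V(B)$, by Lemma 2.1(ii). Choose $e$ to be one of them, if there is any. Then $T_{\Delta,e}\cup\{z\}$ is independent, so $a_z=0$. Thus the face is a facet. ∎

We can now state the main positive result.

**Theorem 4.2.** *Let $\Gamma(\mathcal C)$ be series-parallel. The system consisting of (1), (2) and the inequalities (3) of the proper ring trees describes $P(\mathcal C)$ and is TDI. Each of its inequalities defines a facet. In particular, this holds for $P_\Delta(G)$ whenever $\Gamma(G)$ is series-parallel.*

**Proof:** Let $w$ be an integer vector and $\alpha=\max\{wx:x\in S\}$. The polynomial $\alpha-wx$ is valid. By Remark 2.1, Theorem 3.4 and Lemma 4.1, it is a sum of slacks of inequalities of the system.

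The multiplicities in this sum form an integer dual solution of value $\alpha$. So the linear program has value $\alpha$, and this dual solution is optimal. As $w$ is arbitrary, the system describes $P(\mathcal C)$ and is TDI.

Inequalities (1) define facets because all sets of size at most two are independent. For (2), apply the last two paragraphs of the proof of Lemma 4.1 with $B=\{\Delta\}$ and $T_{\Delta,e}=\Delta\setminus\{e\}$. ∎

We deduce a min–max relation of the kind given by Mahjoub (1995). Assign profit $1$ to a triple and profit $(|B|+1)/2$ to a ring tree $B$.

**Corollary 4.3.** *Let $\Gamma(\mathcal C)$ be series-parallel and $w\in\mathbb Z_+^N$. The minimum weight of a set meeting all triples equals the maximum profit of a collection of triples and ring trees, with repetitions allowed, in which each element $e$ belongs to at most $w_e$ members.*

**Proof:** The minimum is at least the maximum, by (2) and (3). For the converse, we show by induction on $w(N)$ that if $f=\sum_e w_e\bar x_e-\tau$ is valid, then some collection has profit at least $\tau$.

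Assume $\tau>0$, and restrict the system to the support of $w$. Write $f$ as a sum of irreducible polynomials. Since $f$ is negative at the all-ones vector, so is some summand $g$. By Theorem 3.4, $g$ is the slack of a triple or of a ring tree. Put that member in the collection and apply induction to $f-g$. ∎

Next consider an independence system on $N$ whose circuits (minimal dependent sets) have size at least two. Its *primal graph* joins two elements if they lie in a common circuit. If this graph is series-parallel, that is, has treewidth at most two, then all circuits have size two or three. Add a separate new element to each circuit of size two, and call the resulting family of triples $\mathcal C'$. The graph $\Gamma(\mathcal C')$ is still series-parallel.

**Corollary 4.4.** *The polytope of such an independence system with series-parallel primal graph has the following TDI description: inequalities (1), the inequalities $x(C)\le|C|-1$ for the circuits $C$, and*

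$$\sum_{e\in V(B)\cap N}\bar x_e\ge \frac{|B|+1}{2}\qquad\text{for all ring trees $B$ of }\mathcal C'.$$

**Proof:** These inequalities are obtained from (1)–(3) by setting the new variables to $1$, so they are valid. Let $f$ be a valid linear polynomial for the original system. For a large integer $\mu$, the polynomial $f+\mu\sum_r\bar x_r$, with $r$ ranging over the new elements, is valid for $\mathcal C'$. Write it as a sum of slacks by Theorem 3.4, and set all $x_r=1$. Any constant summand $1$ can be written as $x_e+\bar x_e$. Conclude as in Theorem 4.2. ∎

If all circuits have size two, there are no junctions and the ring trees are odd cycles. This case is the theorem of Boulala and Uhry (1979).

## 5. 3-sums with unbounded coefficients

In Lemmas 5.1–5.4, $\mathcal G$ is a class closed under 3-sums, and $H\in\mathcal G$ is a graph for which $\Gamma(H)$ is not series-parallel. We identify a face of a triangle-free subgraph polytope with its set of vertices.

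Two facts are used repeatedly. A face of a face is a face. Also, given faces for $G_1$ and $G_2$, the vectors whose two restrictions lie in these faces form a face for a 3-sum of $G_1$ and $G_2$.

**Lemma 5.1.** *There are a node $h$ of $\Gamma(H)$ and disjoint nonempty node sets $U_1,U_2,U_3$, not containing $h$, such that any two of these sets are joined by an edge, and each $U_i\cup\{h\}$ induces a path with end $h$.*

**Proof:** By Lévêque et al. (2012, Lemma 2.2), a graph that is not series-parallel has one of the following four graphs as an induced subgraph. We give the choice in each case.

- *A subdivision of $K_4$*, with corners $h,c_1,c_2,c_3$. Let $U_i$ be the interior of the path that follows the subdivided edges $hc_i$ and $c_ic_{i+1}$, with indices modulo 3.
- *Two disjoint triangles joined by three disjoint paths $P_1,P_2,P_3$.* Let $h$ be an end of $P_3$, and take $P_1$, $P_2$ and $P_3-h$.
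- *A chordless cycle $Q$ of length at least four, together with a node $c$ having at least three neighbours on $Q$.* Let $h$ be one of these neighbours and $U_1=\{c\}$. Cut $Q-h$ into two subpaths, each containing a neighbour of $c$.
- *$K_{3,3}$*, with sides $\{h,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$. Take $\{b_1\}$, $\{b_2,a_2\}$ and $\{b_3,a_3\}$. ∎

**Lemma 5.2.** *Some $H_0\in\mathcal G$ has a ring $R$ of length $n\ge4$ such that $V(R)$ contains no other triangle.*

**Proof:** If $H$ contains $K_4$, a 3-sum of two copies of $H$ contains $K_5\setminus e$, and hence a subgraph $W_4$. Its four triangles form the required ring.

Otherwise consider the bipartite incidence graph between the edges and the triangles of $H$. It is not a forest, for then every block of $\Gamma(H)$ would have at most three nodes. Let $Q$ be a shortest cycle in it, of length $2n$. Two triangles share at most one edge, so $n\ge3$. Three triangles that pairwise share distinct edges span a $K_4$, so $n\ge4$.

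The cycle $Q$ has no chord. No node outside $Q$ has two neighbours on it, as this would give a cycle of length at most $n+2<2n$. So the triangles on $Q$ form a ring $R$.

Another triangle in $V(R)$ would be joined to three distinct nodes of $Q$ by internally disjoint paths of length at most two. This would give a cycle of length at most $2n/3+4<2n$. ∎

The next lemma attaches a new triangle to an edge $u$, while copying or complementing the value of a neighbouring edge $v$.

**Lemma 5.3.** *Let $X$ be a face of $P_\Delta(G)$ with $G\in\mathcal G$. Let $u,v$ be adjacent in $\Gamma(G)$, and let $\ell\in\{x_v,\bar x_v\}$. There is a graph $G'\in\mathcal G$ containing $G$, with a triangle $\{u,p,r\}$ where $p$ and $r$ are new, such that the following extensions of the points of $X$ form a face of $P_\Delta(G')$:*

- *$x_p=\ell$;*
- *$x_r$ is any value in $\{0,1\}$ with $x_u+x_p+x_r\le2$;*
- *each other new coordinate is a prescribed function of $x_v$.*

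*The number of new edges is bounded in terms of $H_0$.*

**Proof:** Let $\{u,v,w\}$ be a triangle. Take a 3-sum with a copy of $H_0$, identifying this triangle with a triple of $R$ so that $w$ is the tip. Fix the new edges outside $V(R)$ at $0$. The remaining new variables are constrained only by the other $n-1$ triples of $R$. These form a chain $\Delta_1,\dots,\Delta_{n-1}$ from $u$ to $v$. We call this operation *laying a chain* from $u$ to $v$.

To *tighten* a triple $\{a,b,c\}$ of a chain, with tip $c$, pass to the face $x_c=1$ and then to its face $x_a+x_b=1$.

Lay a chain from $u$ to $v$, and write $\Delta_1=\{u,p,r\}$ with tip $r$. Tightening $\Delta_2,\dots,\Delta_{n-1}$ makes $x_p$ equal to one of $x_v,\bar x_v$. To obtain the other, do not tighten $\Delta_2=\{a,b,c\}$, with tip $c$, but force $x_a=x_b$ as follows.

- If $n$ is odd, fix $x_c=0$, lay a chain from $a$ to $b$, and tighten all its triples.
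- If $n$ is even, lay chains from $a$ to $c$ and from $c$ to $b$, and tighten all their triples. This gives $x_a=\bar x_c=x_b$, which satisfies the inequality of $\Delta_2$.

In each case the new coordinates other than $x_r$ are determined by $x_v$. No restriction is placed on the points of $X$. ∎

In particular, we can restrict $X$ to the points with $x_u+x_v\le1$, by taking $\ell=x_v$ and fixing $x_r=1$. We can also restrict it to the points with $x_u=x_v$, by taking $\ell=\bar x_v$ and tightening $\{u,p,r\}$. In both cases all new coordinates are functions of $x_v$.

An *$m$-selector* is a face of $P_\Delta(G)$, for some $G\in\mathcal G$, together with edges $h,u_1,\dots,u_m$, such that:

- each $u_i$ is adjacent to $h$ in $\Gamma(G)$;
- the face has exactly one point for each value of $x_h\in\{0,1\}$ and each *state* $j\in\{1,\dots,m\}$;
- all coordinates other than $x_h$ depend only on the state, and $x_{u_i}=1$ if and only if $i=j$.

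**Lemma 5.4.** *For each $m\ge3$ there is an $m$-selector on a graph with $O(m)$ edges.*

**Proof:** Take $h,U_1,U_2,U_3$ from Lemma 5.1, and fix all other edges of $H$ at $0$. Using Lemma 5.3, impose $x_u=x_v$ along each path $U_i$, and call the common value $z_i$. Then impose $z_i+z_k\le1$ on an adjacent pair between each two sets $U_i,U_k$.

Now $z_1+z_2+z_3\le1$ holds, and we pass to the face where it is tight. The set $U_i\cup\{h\}$ induces a path in $\Gamma(H)$, so it contains no triangle of $H$. Thus all three states occur with both values of $x_h$. This is a 3-selector, where $u_i$ is the neighbour of $h$ in $U_i$.

Given an $m$-selector, apply Lemma 5.3 to $h,u_m$ with $\ell=\bar x_{u_m}$, obtaining a triangle $\{h,p,r\}$. Take a copy of the 3-selector, with edges $h',u_1',u_2',u_3'$ and a triangle $\{h',u'_1,w'\}$. Form the 3-sum that identifies $h,p,r$ with $h',u_1',w'$, respectively.

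The value of $x_r$ is dictated by the 3-selector, and it is admissible in Lemma 5.3. The only condition linking the two states is therefore $\bar x_{u_m}=x_{u'_1}$. So the compatible pairs of states are $(j,1)$ for $j<m$, together with $(m,2)$ and $(m,3)$. We obtain an $(m+1)$-selector with edges $h,u_1,\dots,u_{m-1},u_2',u_3'$. Each step adds a bounded number of edges. ∎

**Theorem 5.5.** *For a class $\mathcal G$ closed under 3-sums, the following are equivalent.*

(a) *$\Gamma(G)$ is series-parallel for every $G\in\mathcal G$.*

(b) *For every $G\in\mathcal G$, inequalities (1)–(3) describe $P_\Delta(G)$ and form a TDI system.*

(c) *The ratios between nonzero coefficients of a facet-defining inequality of $P_\Delta(G)$ are bounded over all $G\in\mathcal G$.*

*If these conditions fail, then for every integer $q\ge2$ there is a graph $G\in\mathcal G$ with $O(q)$ edges that has a facet-defining inequality $ax\le b$ with $a_e=q\,a_{e'}>0$ for two edges $e,e'$.*

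**Proof:** Theorem 4.2 shows that (a) implies (b), and (b) clearly implies (c). It remains to prove the last assertion when (a) fails.

Take an $m$-selector with $m=q+1$. For each $i$, apply Lemma 5.3 to $h,u_i$ with $\ell=\bar x_{u_i}$, and let $r_i$ be the edge called $r$ there. Let $X$ be the resulting face, in a graph $G$ with $O(q)$ edges.

A point of $X$ is given by a value $x_h$, a state $j$, and the vector $\rho=(x_{r_1},\dots,x_{r_m})$. The only condition is that, when $x_h=1$, we have $\rho_i=0$ for all $i\ne j$. All other coordinates depend only on $j$, so they are linear functions of $x_{u_1},\dots,x_{u_m}$. Since these variables sum to $1$, we have $\dim X\le2m$.

The inequality

$$(m-1)x_h+\sum_{i=1}^m x_{r_i}\le m \tag{10}$$

is valid for $X$ and is not tight on all of $X$. Write points as $(x_h,j,\rho)$, and let $\mathbf e_j$ be the $j$th unit vector. Then (10) is tight at the $2m$ points $(0,j,\mathbf 1)$ and $(1,j,\mathbf e_j)$.

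These points are affinely independent. Indeed, consider an affine dependence with respective coefficients $\alpha_j$ and $\beta_j$. The coordinate $x_h$ gives $\sum\beta_j=0$, and hence $\sum\alpha_j=0$. The coordinates $x_{r_j}$ then give $\beta_j=0$, and the coordinates $x_{u_j}$ give $\alpha_j=0$. So (10) defines a facet of the face $X$.

Some facet $ax\le b$ of $P_\Delta(G)$ contains this facet of $X$ but does not contain $X$. On $X$, the function $b-ax$ is $\lambda$ times the slack of (10), for some $\lambda>0$. Now compare the point $(0,1,\mathbf 0)$ with $(1,1,\mathbf 0)$ and with $(0,1,\mathbf e_1)$. These differ from it only in $x_h$ and only in $x_{r_1}$, respectively. Hence $a_h=q\lambda$ and $a_{r_1}=\lambda$. ∎

## 6. Final remarks

By Lemma 2.1(i) and Theorem 5.5, the graphs generated from a set of pieces by 3-sums have bounded facet coefficients exactly when $\Gamma(H)$ is series-parallel for each piece $H$. In that case, mixed constraints of odd rings give all the facets beyond (1) and (2).

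To illustrate the gluing left open by Bendali et al. (2002), let $G$ be the 3-sum of $W_4$ and $W_5$ in which the two hubs are identified. Let $e_0$ be the common rim edge. The only odd rings are those of $W_5$ and of $G-e_0$, which is a copy of $W_7$. They cannot form a junction. So the minimal system consists of (1), (2) and

$$x(E(W_5))\le7,\qquad x(E\setminus\{e_0\})\le10,$$

and it is TDI.

The polytope of a piece does not reveal how its 3-sums behave. The edge–triangle matrix of the octahedron is the incidence matrix of the cube, a bipartite graph. So (1) and (2) describe its polytope. However, its anti-Gallai graph is 4-regular and therefore not series-parallel, so 3-sums of octahedra have unbounded facet coefficients. The graph $\Gamma(K_4)$ is also 4-regular, and the same conclusion holds for 3-trees. Thus $K_4$ is the only wheel that cannot be used freely.

Corollary 4.4 does not extend to treewidth three. The system with circuits $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ has the facet $x_1+x_2+x_3+2x_4\le3$.

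Theorem 5.5 gives coefficients that grow linearly with the number of edges. We do not know for which pieces they grow exponentially. Our construction may also use one triangle in several 3-sums, and it would be interesting to find the corresponding dichotomy when only planar graphs are allowed.
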